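# Strong duality with a sharp error bound for mixed second-order programs with multiple arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong duality theorems for second-order symmetric programs usually concern exact solutions whose second-order arguments are forced to vanish. For the mixed multiobjective pair of Kailey and Gupta, we treat ε-weakly efficient solutions whose second-order arguments have norm ρ. We assume that the kernel is $C^4$, that the weighted Hessians in each variable have no common null vector, that the gradients satisfy an independence condition, and that $\varepsilon+\rho$ is below a threshold fixed by the conditioning of the data. We then find a dual feasible point, with the same weight, whose objective vector differs from the primal one by $O(\varepsilon+\rho^4)$. No convexity is needed, and under $K$-η-bonvexity the bound becomes $O(\varepsilon)$. Both exponents are optimal, and the threshold cannot be omitted. For the Wolfe type pair with nonsingular Hessians and small positive $\varepsilon+\rho$, independence can be dropped if the weight may change. The sharp bound is then $O(\varepsilon+\rho^3)$.

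*2020 Mathematics Subject Classification.* 90C29, 90C31, 90C46, 49N15

*Keywords.* Multiobjective programming, Mixed symmetric duality, Approximate solutions, Error bounds, $K$-η-bonvexity

## 1 Introduction

Duality allows a solution of one problem to be certified by a feasible point of another. In practice a solution is known only approximately, so one would like the certificate to be as accurate as the solution. With several objectives this is a demanding requirement, because all components of the two objective vectors must be close.

Symmetric duality for nonlinear programs goes back to Dantzig et al. [3], and second-order duality to Mangasarian [14]. Multiobjective second-order symmetric pairs were studied by Suneja et al. [15], and over cones by Gulati et al. [8] and Gupta and Kailey [9]. Mixed pairs, which join a Wolfe block to a Mond–Weir block, appear in Ahmad and Husain [1] and Kailey et al. [12]. Nondifferentiable higher-order models were treated in [2, 5, 16]. The strong duality theorems known to us in this line concern exact solutions. Approximate duality has been studied for other models, for example by Hung et al. [10], who state the dual problem itself in approximate form.

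The closest work is that of Kailey and Gupta [11], in which each objective has its own second-order arguments $p_i,r_i$. Their Theorem 2 assumes nonsingular Hessians, two linear independence conditions and two conditions on third derivatives. Its proof aims to show that $\bar p=\bar r=0$ and then to read off a dual solution. The deduction of $\bar r=0$ is not valid, and the theorem is false as printed (Example 1).

We recover its conclusion, under weaker hypotheses, when $\bar p=\bar r=0$. This is the case $\varepsilon=\rho=0$ of an error bound that holds for all small ε and ρ, under conditions (A0)–(A3) below. Third derivatives need only be bounded, and the constants do not depend on the constraint cones. The dual point is exactly feasible, and the error in the whole objective vector is linear in ε, although an ε-solution is in general stationary only to order $\sqrt\varepsilon$.

Section 2 contains the definitions. Section 3 states the dual pair and proves the duality theorems. Section 4 treats the Wolfe type pair and gives the examples showing sharpness. Section 5 concludes.

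## 2 Notations and preliminaries

Write $x=(x_1,x_2)\in\mathbb R^n$ and $y=(y_1,y_2)\in\mathbb R^m$, where a block may be absent. Let $C_1,C_2,C_3,C_4$ be closed convex cones in the spaces of $x_1,x_2,y_1,y_2$, and put $X=C_1\times C_2$ and $Y=C_3\times C_4$. A star denotes the positive polar cone. Vector norms are Euclidean.

Let $K\subset\mathbb R^k$ be a closed convex pointed cone with $e=(1,\dots,1)^T\in\operatorname{int}K$. This is weaker than the condition $\mathbb R^k_+\subseteq K$ of [11]. Put
$$\Lambda=\{\lambda\in\operatorname{int}K^*:e^T\lambda=1\},$$
and let $P$ be the orthogonal projection onto $e^\perp$.

The kernel $F=(F_1,\dots,F_k)$ is twice differentiable, with $F_i(x,y)=f_i(x_1,y_1)+g_i(x_2,y_2)$. We write
$$F_\lambda=\lambda^TF,\qquad G_i=\nabla_{xx}F_i,\qquad H_i=\nabla_{yy}F_i .$$
By $T(x,y;v)\in\mathbb R^k$ we denote the second-order Taylor polynomial of $F(x,\cdot)$ at $y$, evaluated at $v$.

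**Definition 1** (cf. [13]) Let $\varepsilon\ge0$. A feasible point $\bar z$ of a problem of $K$-minimizing $\phi$ is *ε-weakly efficient* if no feasible $z$ satisfies $\phi(\bar z)-\phi(z)-\varepsilon e\in\operatorname{int}K$. It is so *within radius $a$* if this is required only for $\|z-\bar z\|\le a$. Replacing $\operatorname{int}K$ by $K\setminus\{0\}$ defines *ε-efficiency*. For maximization, replace $\phi$ by $-\phi$.

**Definition 2** [7] A map $\phi=(\phi_1,\dots,\phi_k)$ is *$K$-η-bonvex at $u$* if, for all $x,\chi_1,\dots,\chi_k$, the vector with components
$$\phi_i(x)-\phi_i(u)+\tfrac12\chi_i^T\nabla^2\phi_i(u)\chi_i-\eta(x,u)^T[\nabla\phi_i(u)+\nabla^2\phi_i(u)\chi_i]$$
belongs to $K$.

We shall use a standard consequence of Moreau's decomposition. Let $\bar x\in X$ and $\kappa>0$, let $u$ be the projection of $\bar x-\kappa\xi$ onto $X$, and put $\zeta=\xi+(u-\bar x)/\kappa$. Then $\|u-\bar x\|\le\kappa\|\xi\|$ and
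$$\zeta\in X^*,\qquad u^T\zeta=0,\qquad \xi^T(u-\bar x)=-\bar x^T\zeta-\|u-\bar x\|^2/\kappa. \tag{1}$$

## 3 Mixed multiobjective second-order symmetric duality

Put $\pi_i=(p_i,r_i)\in\mathbb R^m$, $\chi_i=(q_i,s_i)\in\mathbb R^n$, $z=(x,y,\lambda,\pi)$ and $z'=(u,v,\lambda,\chi)$. The pair of [11] is the following, with derivatives taken at $(x,y)$ in the primal and at $(u,v)$ in the dual.

**Primal problem (RP).** $K$-minimize $L(z)$, where
$$L_i=F_i(x,y)-y_1^Tw_1-\tfrac12\sum_j\lambda_jp_j^T\nabla_{y_1y_1}f_j\,p_j-\tfrac12r_i^T\nabla_{y_2y_2}g_i\,r_i,$$
subject to
$$w=w(z):=\sum_i\lambda_i(\nabla_yF_i+H_i\pi_i)\in-Y^*,\quad y_2^Tw_2\ge0,\quad x\in X,\quad\lambda\in\Lambda .$$

**Dual problem (RD).** $K$-maximize $M(z')$, where
$$M_i=F_i(u,v)-u_1^T\zeta_1-\tfrac12\sum_j\lambda_jq_j^T\nabla_{x_1x_1}f_j\,q_j-\tfrac12s_i^T\nabla_{x_2x_2}g_i\,s_i,$$
subject to
$$\zeta:=\sum_i\lambda_i(\nabla_xF_i+G_i\chi_i)\in X^*,\quad u_2^T\zeta_2\le0,\quad v\in Y,\quad\lambda\in\Lambda .$$

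A subscript $\bar\lambda$ on either problem means that the weight is fixed. The first theorem is essentially [11, Theorem 1], divided into the two halves that we need.

**Theorem 1 (Weak duality).**

*(a) Let $z$ be feasible for (RP). Let $-F(x,\cdot)$ be $K$-$\eta_2$-bonvex at $y$, with $\eta_2(v,y)+y\in Y$ for all $v\in Y$. Then $F_\lambda(x,v)\le\lambda^TL(z)$ for all $v\in Y$.*

*(b) Let $z'$ be feasible for (RD). Let $F(\cdot,v)$ be $K$-$\eta_1$-bonvex at $u$, with $\eta_1(x,u)+u\in X$ for all $x\in X$. Then $\lambda^TM(z')\le F_\lambda(x,v)$ for all $x\in X$.*

**Proof** Pairing Definition 2 with λ gives
$$F_\lambda(x,v)\le F_\lambda(x,y)-\tfrac12\sum_i\lambda_i\pi_i^TH_i\pi_i+\eta_2^Tw .$$
The constraints give $\eta_2^Tw\le-y^Tw\le-y_1^Tw_1$, which proves (a). Part (b) is symmetric. □

Now fix a feasible point $\bar z=(\bar x,\bar y,\bar\lambda,\bar\pi)$ of (RP), a number $\Gamma\ge1$ and $\nu\in\{3,4\}$. With derivatives taken at $(\bar x,\bar y)$, put
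$$\rho=\|\bar\pi\|,\qquad\bar w=w(\bar z),\qquad V_i=(\nabla_{y_1}f_i,\ \nabla_{y_2}g_i+\nabla_{y_2y_2}g_i\,\bar r_i).$$
We speak of the *interior case* if $y_2$ is absent or $C_4$ contains the ball of radius $1/\Gamma$ about $\bar y_2$. Our hypotheses are as follows.

- **(A0)** On the closed ball of radius $1/\Gamma$ about $(\bar x,\bar y)$, $F$ is $C^\nu$ and its derivatives of orders $1,\dots,\nu$ are bounded by Γ. Also $\|\bar y\|,\|\bar\lambda\|\le\Gamma$, and Λ contains every λ with $e^T\lambda=1$ and $\|\lambda-\bar\lambda\|\le1/\Gamma$.
- **(A1)** $\|h\|\le\Gamma\max_i\|\bar\lambda_iH_i(\bar x,\bar y)h\|$ for all $h\in\mathbb R^m$.
- **(A2)** $\|\mu\|+|\delta|\le\Gamma\|\sum_i\mu_iV_i+\delta(0,\bar w_2)\|$ for all $\mu\in e^\perp$ and $\delta\in\mathbb R$. In the interior case this is required only for $\delta=0$.
- **(A3)** $\|h\|\le\Gamma\max_i\|\bar\lambda_iG_i(\bar x,\bar y)h\|$ for all $h\in\mathbb R^n$.

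Finally, let β be the least nonnegative number such that
$$F_{\bar\lambda}(\bar x,v)\le\bar\lambda^TL(\bar z)+\beta\quad\text{for all }v\in Y\text{ with }\|v-\bar y\|\le1/\Gamma .$$

**Theorem 2 (Strong duality).** *There are $\varepsilon_0,c_0>0$, depending only on $\Gamma,k,n,m$, with the following property. Let $\bar z$ be ε-weakly efficient for (RP) within radius $1/\Gamma$, with $\varepsilon+\rho\le\varepsilon_0$, and put*
$$\Delta=\varepsilon+\min\{\beta,\rho^\nu\}.$$
*Assume (A0)–(A2), and assume (A3) if $\Delta>0$. Then $(RD)_{\bar\lambda}$ has a feasible point $z'=(u,v,\bar\lambda,\chi)$ with*
$$\|L(\bar z)-M(z')\|\le c_0\Delta,$$
$$\|u-\bar x\|+\|\chi\|\le c_0\sqrt\Delta,\qquad\|v-\bar y\|\le c_0(\sqrt\varepsilon+\rho).$$
*If the hypotheses of Theorem 1 also hold at $\bar z$ and at all feasible points of $(RD)_{\bar\lambda}$, then $\Delta=\varepsilon$ and $z'$ is $c_0\varepsilon$-efficient for $(RD)_{\bar\lambda}$.*

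The proof builds a smooth function Ψ that is at least $-\varepsilon$ on a neighbourhood of fixed size, finds a point where $\Psi=O(\Delta)$, and converts that point into a dual point. The form of Ψ, a Lagrangian plus a squared gradient, is borrowed from Di Pillo and Grippo [4]. The penalization in Step 5 follows Ekeland [6].

**Proof** The letter $c$, the constants in $O(\cdot)$ and all smallness thresholds depend only on $\Gamma,k,n,m$. Put $\ell=L(\bar z)$ and $\bar\gamma=\bar y_2^T\bar w_2$.

Expanding the quadratic forms gives, for any $z$ with $e^T\lambda=1$, any $v$, and $d_i=y+\pi_i-v$,
$$\lambda^TL(z)=\lambda^TT(x,y;v)-v^Tw(z)+y_2^Tw_2(z)-\tfrac12\sum_i\lambda_id_i^TH_i(x,y)d_i. \tag{2}$$

From now on $w$ is an independent variable. Let $\Omega(a)$ be the set of points $\omega=(x,v,\lambda,w,\gamma)$ within distance $a$ of $\bar\omega=(\bar x,\bar y,\bar\lambda,\bar w,\bar\gamma)$ such that
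$$x\in X,\quad v\in\mathbb R^m,\quad e^T\lambda=1,\quad w\in-Y^*,\quad\gamma\ge0 .$$
Define
$$\Phi=\lambda^T(F(x,v)-\ell)-v^Tw+\gamma,\qquad R=\nabla_yF_\lambda(x,v)-w,$$
$$S=\big(P(F(x,v)-\ell),\ v_2^Tw_2-\gamma\big)\in e^\perp\times\mathbb R .$$

In the interior case the constraints force $\bar w_2=0$, and we replace $C_4$ by the whole space. This can only shrink the primal feasible set. It preserves the feasibility of $\bar z$, the number β, and the dual constraints for $v$ near $\bar y$. Then $w_2=0$ throughout, so in this case we fix $\gamma=0$ and delete the last component of $S$.

Let $D$ be the derivative of $S$ with respect to $v$. For $d=(d_1,\dots,d_k)$ let $\mathcal Hd=\sum_i\lambda_iH_i(x,v)d_i$. The adjoints of $D$ and $\mathcal H$ are
$$(\mu,\delta)\mapsto\nabla_yF_\mu(x,v)+\delta(0,w_2),\qquad h\mapsto(\lambda_iH_i(x,v)h)_i .$$
By (A2) and (A1), for small $a_0$ and $\rho\le a_0$ there are right inverses $D^+,\mathcal H^+$ of norm $O(1)$ on $\Omega(a_0)$. Moreover $S(\bar\omega)=O(\rho^2)$ and $R(\bar\omega)=O(\rho)$, so $S$ and $R$ are $O(a+\rho)$ on $\Omega(a)$.

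*Step 1: a comparison inequality.* Fix $\omega\in\Omega(a_0)$. With derivatives taken at $(x,v)$, put
$$Q(d)=\tfrac12\sum_i\lambda_id_i^TH_id_i,\qquad N(h,d)=\tfrac16\nabla_y^3F_\lambda[h,h,h]-\tfrac12\sum_i\lambda_i\nabla_y^3F_i[h,d_i,d_i].$$
For $(h,d)$ with $t=\|h\|+\|d\|$ small, let $y=v-h$, $\pi_i=h+d_i$ and $z=(x,y,\lambda,\pi)$. The terms common to all $L_i$ are annihilated by $P$, so Taylor's formula gives
$$\begin{aligned}\big(P(L(z)-\ell),\ y_2^Tw_2-\gamma\big)&=S-Dh+E_1(h,d),\\ w(z)-w&=R+\mathcal Hd+E_2(h,d),\end{aligned}\tag{3}$$
where $E_1,E_2$ are continuous and $O(t^2)$.

If both left sides vanish, then $z$ is feasible. In that case we expand $F(x,v)-T(x,y;v)$ and $H_i(x,y)$ in (2) and obtain
$$L(z)-\ell=\big[\Phi-Q(d)-N(h,d)+O(t^\nu)\big]e. \tag{4}$$

Now take any $(h,d)$ with $t\le a_0$, and put $\sigma=\|S\|+\|Dh\|$ and $\theta=\|R+\mathcal Hd\|$. We claim that, for small $a_0$,
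$$Q(d)+N(h,d)\le\varepsilon+\Phi+c\Big[t^\nu+t^2\sigma+\sigma^3+\theta^2+\|\nabla Q(d)\|(\theta+t^2+\sigma^2)\Big]. \tag{5}$$

Consider the continuous map
$$(h',d')\mapsto\Big(h+D^+\big(S-Dh+E_1(h',d')\big),\ d-\mathcal H^+\big(R+\mathcal Hd+E_2(h',d')\big)\Big).$$
Let $t'$ be a sufficiently large constant multiple of $t+\sigma+\theta$. Since $t'=O(a_0)$, the map sends the set $\|h'\|+\|d'\|\le t'$ into itself. Brouwer's theorem gives a fixed point, which satisfies
$$h'-h=O(\sigma+t'^2),\qquad d'-d=O(\theta+t'^2).$$

At $(h',d')$ both expressions in (3) vanish. The corresponding $z$ is therefore feasible, and it lies within $O(a_0)$ of $\bar z$. Since $e\in\operatorname{int}K$, (4) and ε-weak efficiency yield
$$Q(d')+N(h',d')\le\varepsilon+\Phi+ct'^\nu .$$
Furthermore,
$$|Q(d')-Q(d)|\le\|\nabla Q(d)\|\,\|d'-d\|+c\|d'-d\|^2,$$
$$|N(h',d')-N(h,d)|\le ct'^2(\sigma+\theta+t'^2).$$
These estimates give (5), since $2t^2\theta\le t^4+\theta^2$ and $2\sigma^2\theta\le\sigma^4+\theta^2$.

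*Step 2: the function Ψ.* Let $a$ and ρ be small compared with $a_0$. Let $\omega\in\Omega(a)$ and write $S(\omega)=(\mu,\delta)$. For $0<\kappa\le1$, replace λ by $\lambda-\kappa\mu$ and $(w_2,\gamma)$ by $(1+\kappa\delta)(w_2,\gamma)$.

The new point lies in $\Omega(a_0)$. The value of Φ decreases by exactly $\kappa\|S\|^2$, the vector $R$ changes by $O(\kappa\|S\|)$, and $\|S\|$ at most doubles. Applying (5) at the new point with $h=0$ and $d=0$ gives
$$0\le\varepsilon+\Phi-\kappa\|S\|^2+c\big(\|S\|^3+\|R\|^2+\kappa^2\|S\|^2\big),$$
where all quantities are evaluated at ω and $c\ge1$. Choose $\kappa=1/(4c)$. Then fix $a$, and restrict ρ, so that $c\|S\|\le\kappa/4$ on $\Omega(a)$. With $A=c+1$ and $\kappa_0=\kappa/2$ we get
$$\Psi:=\Phi+A\|R\|^2\ \ge\ -\varepsilon+\|R\|^2+\kappa_0\|S\|^2\quad\text{on }\Omega(a). \tag{6}$$

*Step 3: a point where $\Psi\le c(\varepsilon+\rho^\nu)$.* Let $h$ minimize $\sum_i\|\bar\lambda_iH_i(\bar x,\bar y)(\bar\pi_i-h)\|^2$, and put $d_i=\bar\pi_i-h$. By (A1), $h$ and $d$ are $O(\rho)$. The normal equations read
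$$\sum_i\big(\bar\lambda_iH_i(\bar x,\bar y)\big)^2d_i=0. \tag{7}$$

We work at $\omega^0=(\bar x,\bar y+h,\bar\lambda,\bar w,\bar\gamma)$. The point associated with $(h,d)$ in Step 1 is $\bar z$ itself, so (3) and (4) give
$$Dh=S+O(\rho^2),\qquad R+\mathcal Hd=O(\rho^2),\qquad\Phi=Q(d)+N(h,d)+O(\rho^\nu). \tag{8}$$
Put $b=\nabla Q(d)$ and $B=\varepsilon+\rho^\nu+\rho^2\|S\|$. Since $\mathcal Hd=\sum_ib_i$, we have $R=O(\|b\|+\rho^2)$. By (7), $\mathcal Hb=O(\rho^2)$.

We apply (5) twice. Both times $t=O(\rho)$ and $\sigma=O(\|S\|+\rho^2)=O(\rho)$, so $t^\nu+t^2\sigma+\sigma^3=O(B)$.

First use the pair $(h,d+\kappa b)$ with $0<\kappa\le1$. Here $\theta=O(\rho^2)$, $\nabla Q=O(\|b\|)$, and $N$ changes by $O(\rho^2\|b\|)$. By (8),
$$\kappa\|b\|^2-c\kappa^2\|b\|^2\le c(B+\rho^2\|b\|).$$
Fixing a small κ gives $\|b\|^2=O(B)$, and hence $\|R\|^2=O(B)$.

Next use the pair $\pm2(h,d)$, with the sign that makes the cubic form $N$ nonnegative. Now θ and $\nabla Q$ are $O(\sqrt B)$, so
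$$4Q(d)+8|N(h,d)|\le Q(d)+N(h,d)+cB .$$
The left side is at least $4(Q(d)+N(h,d))$. Thus $Q(d)+N(h,d)\le cB$, and (8) gives $\Psi(\omega^0)\le cB$.

By (6), $\|S\|^2\le c(\varepsilon+\rho^\nu+\rho^2\|S\|)$. Hence $\|S\|^2$ and $B$ are $O(\varepsilon+\rho^\nu)$, and
$$\Psi(\omega^0)\le c(\varepsilon+\rho^\nu). \tag{9}$$

*Step 4: matching the whole objective vector.* Let $\omega=(x,v,\lambda,w,\gamma)\in\Omega(a/2)$, and let $\Theta\ge\varepsilon$ be small with $\Psi(\omega)+\varepsilon\le\Theta$. We claim that $\gamma\le\Theta$ and that some $v'\in Y$ satisfies
$$v'-v=O(\sqrt\Theta),\qquad F(x,v')-\ell=O(\Theta). \tag{10}$$

Lowering γ by $\min\{\gamma,a/2\}$ lowers Ψ by the same amount. So (6) gives $\gamma\le\Theta$ once $\Theta<a/2$.

Keep $x,v,\gamma$ fixed and minimize
$$\Psi(x,v,\lambda',w',\gamma)+\frac{8\Theta}{a^2}\|(\lambda',w')-(\lambda,w)\|^2$$
over the pairs $(\lambda',w')$ within distance $a/2$ of $(\lambda,w)$ with $e^T\lambda'=1$ and $w'\in-Y^*$. At distance exactly $a/2$ the value is at least $2\Theta-\varepsilon\ge\Psi(\omega)$. Hence some minimizer lies at a smaller distance. Denote the values of $R,\Phi$ there by $R',\Phi'$. By (6), $\|R'\|^2\le\Theta$ and $\Phi'=O(\Theta)$.

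The gradient of the minimized function with respect to $w'$ is $-v'$, where
$$v'=v+2AR'-\frac{16\Theta}{a^2}(w'-w).$$
Optimality over the cone $-Y^*$ gives $v'\in Y^{**}=Y$ and $v'^Tw'=0$. Clearly $v'-v=O(\sqrt\Theta)$.

Let $J$ be the Jacobian of $F(x,\cdot)$ at $v$. Optimality in $\lambda'$ gives
$$P\big(F(x,v)-\ell+2AJR'\big)=O(\Theta),$$
so $P(F(x,v')-\ell)=O(\Theta)$ by Taylor's formula. Also
$$\lambda'^T(F(x,v')-\ell)=\Phi'-\gamma+v'^Tw'+R'^T(v'-v)+O(\Theta)=O(\Theta).$$
Since $e^T\lambda'=1$ and $\lambda'$ is bounded, the last two estimates prove (10).

*Step 5: replacing $\rho^\nu$ by $\min\{\beta,\rho^\nu\}$.* We find $\omega^*=(\bar x,v^*,\bar\lambda,w^*,\gamma^*)\in\Omega(a/4)$ with
$$\omega^*-\bar\omega=O(\sqrt\varepsilon+\rho),\qquad\Psi(\omega^*)\le c\Delta. \tag{11}$$
If $\beta\ge\rho^\nu$, take $\omega^0$. Otherwise put
$$\varphi(v)=\beta+\bar\lambda^T(\ell-F(\bar x,v)),$$
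which is nonnegative on $Y_0=\{v\in Y:\|v-\bar y\|\le1/\Gamma\}$. By (9) and Step 4, $\bar\gamma=O(\varepsilon+\rho^\nu)$, and there is $v'\in Y$ with $v'-\bar y=O(\sqrt\varepsilon+\rho)$ and $\varphi(v')=O(\varepsilon+\rho^\nu)$.

Let $v^*$ minimize $\sqrt{\varphi(v)}+\|v-v'\|/(2\sqrt A)$ on $Y_0$. Then $\|v^*-v'\|\le2\sqrt{A\varphi(v')}$, so the ball constraint is inactive. The first-order condition gives $w^*\in-Y^*$ with
$$v^{*T}w^*=0,\qquad A\|\nabla_yF_{\bar\lambda}(\bar x,v^*)-w^*\|^2\le\varphi(v^*).$$
If $\varphi(v^*)=0$, we use instead the first-order condition for φ, which $v^*$ then minimizes.

With $\gamma^*=0$ we get $\Psi(\omega^*)=\beta-\varphi(v^*)+A\|R(\omega^*)\|^2\le\beta$. The last display and $R(\bar\omega)=O(\rho)$ also give $w^*-\bar w=O(\sqrt\varepsilon+\rho)$. This proves (11).

*Step 6: the dual point.* By (6) and (11), $R(\omega^*)=O(\sqrt\Delta)$. Hence
$$\xi:=\nabla_x\Psi(\omega^*)=\nabla_xF_{\bar\lambda}(\bar x,v^*)+O(\sqrt\Delta).$$
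The first two $x$-derivatives of Ψ are bounded. Define $u,\zeta$ as in (1), with a small fixed κ. Then $\omega^1=(u,v^*,\bar\lambda,w^*,\gamma^*)\in\Omega(a/2)$ and
$$-\varepsilon\le\Psi(\omega^1)\le\Psi(\omega^*)-\|u-\bar x\|^2/(2\kappa).$$
Thus $u-\bar x=O(\sqrt\Delta)$. Step 4, applied at $\omega^1$, gives $v\in Y$ with
$$v-v^*=O(\sqrt\Delta),\qquad F(u,v)=\ell+O(\Delta).$$
It follows that $\zeta-\nabla_xF_{\bar\lambda}(u,v)=O(\sqrt\Delta)$.

If $\Delta=0$, take $\chi=0$. Otherwise (A3), which persists near $(\bar x,\bar y)$ with $2\Gamma$ in place of Γ, gives $\chi=O(\sqrt\Delta)$ with
$$\sum_i\bar\lambda_i\big(\nabla_xF_i(u,v)+G_i(u,v)\chi_i\big)=\zeta .$$
By (1), $\zeta\in X^*$, and the nonnegative numbers $u_1^T\zeta_1$ and $u_2^T\zeta_2$ have sum zero. So $z'=(u,v,\bar\lambda,\chi)$ is feasible, and
$$M(z')=F(u,v)+O(\|\chi\|^2)=\ell+O(\Delta).$$

Under the hypotheses of Theorem 1 we have $\beta=0$, and every feasible $z''$ of $(RD)_{\bar\lambda}$ satisfies
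$$\bar\lambda^TM(z'')\le\bar\lambda^T\ell\le\bar\lambda^TM(z')+c\varepsilon .$$
Since $\bar\lambda\in\operatorname{int}K^*$ and $e^T\bar\lambda=1$, the last assertion follows. □

**Theorem 3 (Converse duality).** *Let $\bar z'=(\bar u,\bar v,\bar\lambda,\bar\chi)$ be ε-weakly efficient for (RD) within radius $1/\Gamma$, with $\varepsilon+\|\bar\chi\|\le\varepsilon_0$. Read Δ and (A0)–(A3) for the kernel $\tilde F(v,u)=-F(u,v)$ at $(\bar v,\bar u,\bar\lambda,\bar\chi)$, with $X$ and $Y$ interchanged. Assume (A0)–(A2), and (A3) if $\Delta>0$. Then $(RP)_{\bar\lambda}$ has a feasible point $z$ with*
$$\|L(z)-M(\bar z')\|\le c_0\Delta .$$
*If the hypotheses of Theorem 1 hold at $\bar z'$ and at all feasible points of $(RP)_{\bar\lambda}$, then $\Delta=\varepsilon$ and $z$ is $c_0\varepsilon$-efficient for $(RP)_{\bar\lambda}$.*

**Proof** The substitution interchanges the two feasible sets and replaces $(L,M)$ by $(-M,-L)$. Apply Theorem 2. □

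## 4 Special cases

### (i) Exact solutions

Let $F$ be $C^3$ and $\varepsilon=\rho=0$. Theorem 2 then says that $(\bar x,\bar y,\bar\lambda,0)$ is dual feasible with value $L(\bar z)$, and that it is efficient for $(RD)_{\bar\lambda}$ under the hypotheses of Theorem 1. This is the conclusion of [11, Theorem 2].

The hypotheses of that theorem imply ours for large Γ. Nonsingularity of the Hessians gives (A1). Linear independence of the vectors $\nabla_{y_2}g_i+\nabla_{y_2y_2}g_i\bar r_i$ alone gives (A2): if the right side of (A2) vanishes, then $\mu+\delta\bar\lambda=0$, so $\delta=0$ and $\mu=0$. If $y_2$ is absent, affine independence of the $\nabla_{y_1}f_i$ suffices.

Under the hypotheses of Theorem 1, exact equality of values also holds when $\varepsilon=0$ and $0<\rho\le\varepsilon_0$, at a point $(\bar x,v,\bar\lambda,0)$. Here one must allow $v\ne\bar y$.

**Example 1.** Let $k=1$, $K=C_1=C_2=C_3=\mathbb R_+$, $C_4=\mathbb R^2_+$, $y_2=(a,t)$, and
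$$f=\tfrac12x_1^2-y_1-\tfrac12y_1^2,\qquad g=\tfrac12x_2^2-a-\tfrac12(a^2+t^2).$$
By (2) with $v=0$, we have $L\ge0$ on the feasible set. For $\tau>0$, the point
$$\bar x=0,\quad\bar y_1=\bar p=0,\quad\bar y_2=(0,-\tau),\quad\bar r=(0,\tau)$$
is feasible, with $\bar w_2=(-1,0)$ and $L=0$. It satisfies hypotheses (i)–(vii) of [11, Theorem 2]. But $\bar y_2\notin C_4$, so the conclusion of that theorem fails. The error in [11] lies between (50) and (51), where the vectors $\bar r_i$ are treated as scalar coefficients. For small τ, our Theorem 2 applies and gives $v=0$.

### (ii) The Wolfe type pair

If $x_2$ and $y_2$ are absent, we obtain the pair of [9]. For this pair the bound stays linear in ε with no independence assumption at all, provided the weight may change.

**Theorem 4.** *There are $\varepsilon_1,c_1>0$, depending only on $\Gamma,k,n,m$, with the following property. Let $x_2,y_2$ be absent. Assume (A0) with $\nu=3$ and (A1). Assume also that each $G_i(\bar x,\bar y)$ has an inverse of norm at most Γ, and that $\|\lambda\|\le\Gamma$ on Λ. If $\bar z$ is ε-weakly efficient within radius $1/\Gamma$ and $0<\varepsilon+\rho\le\varepsilon_1$, then (RD) has a feasible point $z'$ with*
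$$\|L(\bar z)-M(z')\|\le c_1(\varepsilon+\rho^3).$$

**Proof** Put $\ell=L(\bar z)$ and $\Delta_1=\varepsilon+\rho^3$. Take $h,d$ as in (7), and put $v^0=\bar y+h$. Define $\Phi,R,\mathcal H,Q$ as before, at $x=\bar x$, $v=v^0$, $\gamma=0$, but with $F(\bar x,\cdot)$ replaced by $T(\bar x,\bar y;\cdot)$.

Let $(\lambda,w)\in\Lambda\times(-Y^*)$ be near $(\bar\lambda,\bar w)$, and let $d'$ be small with $R+\mathcal Hd'=0$. Then $(\bar x,\bar y,\lambda,(h+d'_i)_i)$ is feasible, and its value differs from ℓ by a multiple of $e$. By (2),
$$Q(d')\le\varepsilon+\Phi. \tag{12}$$
Taking $d'=-\mathcal H^+R$ gives $\Psi:=\Phi+A\|R\|^2\ge-\varepsilon+\|R\|^2$ for a constant $A$.

At $(\bar\lambda,\bar w)$ we have $\Phi=Q(d)$ and $R=-\mathcal Hd$, and (7) says that $b=\nabla Q(d)$ satisfies $\mathcal Hb=0$. Taking $d'=d+\kappa b$ in (12), with a small fixed κ, gives $\|b\|^2=O(\varepsilon)$. Hence $R=O(\sqrt\varepsilon)$. Taking $d'=2d-\mathcal H^+\mathcal Hd$ then gives $4Q(d)\le Q(d)+c\varepsilon$. Thus Φ and Ψ are $O(\varepsilon)$ at this point.

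Step 4 uses only the bound $\Psi\ge-\varepsilon+\|R\|^2$ at fixed $(x,v)$, so it applies here. It gives $v\in Y$ with $v-v^0=O(\sqrt\varepsilon)$ and $T(\bar x,\bar y;v)=\ell+O(\varepsilon)$. At $(\bar\lambda,\bar w)$, replacing $v^0$ by $v$ changes Φ by $O(\varepsilon)$. Consequently
$$v^T\bar w=O(\varepsilon),\qquad F(\bar x,v)=\ell+O(\Delta_1),\qquad\nabla_yF_{\bar\lambda}(\bar x,v)=\bar w+O(\sqrt{\Delta_1}).$$

Let $X_0$ be the intersection of $X$ with a closed ball of small fixed radius about $\bar x$. For $x\in X_0$, (A1) gives $\pi=O(\sqrt{\Delta_1}+\|x-\bar x\|)$ with $w(x,v,\bar\lambda,\pi)=\bar w$. This point is feasible, and its value $L$ is $F(x,v)+O(\Delta_1+\|x-\bar x\|^2)$.

Since $L-\ell+\varepsilon e\notin-\operatorname{int}K$, some α in the closure of Λ satisfies $\alpha^T(L-\ell)\ge-\varepsilon$. Hence
$$\nabla_xF_\alpha(\bar x,v)^T(x-\bar x)+c\|x-\bar x\|^2\ge-c\Delta_1. \tag{13}$$
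The left side is convex in $x$ and affine in α, and both range over compact convex sets. By the minimax theorem, one α serves for all $x\in X_0$. As $\Delta_1>0$, we may move α into Λ at the cost of enlarging $c$.

Apply (1) with $\xi=\nabla_xF_\alpha(\bar x,v)$ and a small fixed κ, and put $x=u$ in (13). This gives $\zeta\in X^*$ with $0\le\bar x^T\zeta\le c\Delta_1$ and $\zeta-\xi=O(\sqrt{\Delta_1})$. Some $\alpha_i$ is at least $1/k$, so the equation $\sum_i\alpha_iG_i(\bar x,v)\chi_i=\zeta-\xi$ has a solution $\chi=O(\sqrt{\Delta_1})$. The point $(\bar x,v,\alpha,\chi)$ is dual feasible, with value $\ell+O(\Delta_1)$. □

### (iii) Sharpness

In the remaining examples $x_2,y_2$ are absent, $K=\mathbb R^k_+$ and $X=\mathbb R$.

**Example 2.** Let $k=2$, $Y=\mathbb R^2_+$, $y=(a,t)$, and
$$F_2=\tfrac12x^2-a-\tfrac12(a^2+t^2),\qquad F_1=F_2+\kappa a+\psi(t),\qquad\kappa\in\{0,\tfrac12\}.$$
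Fix a smooth even function ϑ that is nonincreasing on $[0,\infty)$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. For each polynomial $\psi_0$ below, define ψ by
$$\psi'''=\delta\vartheta\psi_0''',\qquad\psi(0)=\psi'(0)=\psi''(0)=0 .$$
Here $\delta>0$ is fixed so small that $|\psi''|\le\frac12$, uniformly in the parameter $\tau\in(0,1)$ used below. Put
$$E(t)=\psi-t\psi'+\tfrac12t^2\psi''=\tfrac12\int_0^ts^2\psi'''(s)\,ds .$$

The Hessians $H_i$ are negative definite. By (2) with $v=0$, every primal feasible point satisfies
$$L_1-L_2=\kappa a+\psi(t),\qquad\lambda^TL\ge\lambda_1E(t). \tag{14}$$
For $\kappa=0$ this gives $L_2\ge\lambda_1(E-\psi)$ and $L_1\ge\lambda_1E+\lambda_2\psi$.

We always take $\bar x=0$, $\bar\lambda=(\frac12,\frac12)$ and $\bar p_1=\bar p_2=-\bar y$. This point gives equality in (14). It is feasible when $\psi'(\bar t)\le\bar t\psi''(\bar t)$, which holds in each case below. In each case also $\psi\ge0$ on $\mathbb R_+$. As the dual constraint is $\sum_i\lambda_iq_i=-u$, every dual feasible point, whatever its weight, satisfies
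$$M_2\le M_1\le0. \tag{15}$$

*(a) The exponent 4 in Theorem 2 is optimal.* Take $\kappa=\frac12$, $\psi_0=t^4+4\tau t^3$ and $\bar y=(4\delta\tau^4,-\tau)$. Then $\min E=E(-\tau)=-\delta\tau^4$ and $L(\bar z)=(-\delta\tau^4,0)$. By (14), $\bar z$ is globally efficient. Conditions (A0)–(A3) hold with $\nu=4$ and Γ independent of τ, and ρ is of order τ. By (15), every dual value is at distance at least $\delta\tau^4/\sqrt2$ from $L(\bar z)$.

*(b) The exponent 3 in Theorem 4 is optimal.* Take $\kappa=0$, $\psi_0=t^3$ and $\bar y=(0,-\tau)$, so that $L(\bar z)=(-\delta\tau^3,0)$. For $t\ge0$ we have $E,\psi\ge0$, and hence $L_1\ge0$. On $t<0$ the function $\psi''$ is convex, so $\psi'(t)/t\le\frac12\psi''(t)$. There $E\ge\psi$, and hence $L_2\ge0$. Thus $\bar z$ is globally weakly efficient, and by (15) the gap is at least $\delta\tau^3/\sqrt2$.

*(c) The restriction on ρ cannot be omitted, even under bonvexity.* Take $\kappa=0$, $\psi_0=\frac16t^6-\frac35t^5+\frac34t^4$ and $\bar y=(0,1)$. The function $\psi_0'''=2t(10t^2-18t+9)$ has the sign of $t$. So $E\ge0$, and $E$ is monotone on each half-line. On $[-1,1]$,
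$$E-\psi=\tfrac32\delta t^4(t-1)^2\ge0 .$$
Hence $L(\bar z)=(\psi(1),0)$, where $\psi(1)=19\delta/60<\psi(-1)$.

If $E(t)\ge\psi(t)$, then $L_2\ge0$. Otherwise $|t|>1$ and $\psi(t)>E(t)\ge\psi(1)$, so $L_1\ge\psi(1)$. Thus $\bar z$ is globally weakly efficient, and (A0)–(A3) hold for some Γ.

The hypotheses of Theorem 1 hold everywhere. Take $\eta_1=x-u$ and, for $v=(a',t')$, take $\eta_2(v,y)=(a',0)-y$. Bonvexity in $y$ follows because each $H_i$ is negative definite and $F_i(x,v)\le T_i(x,y;(a',0))$. So $\Delta=0$, yet by (15) no dual feasible point has the value $L(\bar z)$.

**Example 3.** Let $Y=\mathbb R$, $\bar y=0$ and $\bar\pi=0$.

- *The order ε is optimal.* For $F=\frac12(x^2-y^2)$ and $\bar x=\sqrt{2\varepsilon}$, the point is ε-weakly efficient with value ε, while $M\le0$.
- *(A1) is needed.* For $F=x+x^2(\frac12+y)$, all primal feasible points have $x=0$ and value 0. The dual values are $-1/(2+4v)\ne0$.
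- *(A2) is needed when the weight is fixed.* For $F_{1,2}=\frac12(x^2-y^2)\pm x$, the point $\bar x=\frac12$ with $\bar\lambda=(\frac12,\frac12)$ is efficient. Here $\bar\lambda^TL=\frac18$, while $\bar\lambda^TM\le0$ on $(RD)_{\bar\lambda}$.
- *(A3) is needed when $\Delta>0$.* For $F=-\varepsilon x-\frac12y^2$ with $\varepsilon>0$, the origin is ε-weakly efficient within radius 1, and the dual is infeasible.

## 5 Conclusions

Under (A0)–(A3) with a $C^4$ kernel, and for small $\varepsilon+\rho$, strong and converse duality for the mixed pair hold with error $O(\varepsilon+\rho^4)$. Under the bonvexity hypotheses of weak duality the error is $O(\varepsilon)$. The exponents cannot be raised, and neither the smallness of ρ nor any of (A1)–(A3) can simply be deleted. We do not know the optimal exponents for higher-order mixed pairs, in which the Taylor polynomial is replaced by a general function.
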